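# Nonadaptive Stochastic Knapsack: A Tight Factor of Three from Item Summaries, and an Approximation Scheme for Explicit Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic knapsack problem with deterministic values and independent nonnegative sizes, where the first item to overflow earns nothing and ends the process. Dean, Goemans, and Vondrák gave a nonadaptive policy within a factor of four of the adaptive optimum. Their algorithm reads only a *summary* of each item: its value, its mean truncated size, and its probability of exceeding the capacity. They left the best factor attainable from summaries between three and four. We show that it is exactly three when randomized orderings are allowed, and we compute a $(3+\varepsilon)$-approximate randomized nonadaptive policy with $O(n\log n\log(n/\varepsilon))$ operations on real numbers. We then turn to size distributions that have finite support and are given explicitly. For these we give a deterministic polynomial-time approximation scheme for the best *nonadaptive* policy. Neither algorithm enlarges the knapsack.

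*Key words:* stochastic knapsack; nonadaptive policy; limited information; approximation scheme

## 1. Introduction.

Suppose that $n$ jobs compete for one machine before a deadline. Each job has a known value and a random duration, and only completed jobs are rewarded. This is the stochastic knapsack problem, with jobs as items and durations as sizes. An *adaptive* policy chooses each item after seeing the sizes of the earlier ones. A *nonadaptive* policy commits to an ordering at the start, which makes it far easier to store and to execute.

The main theorem of Dean, Goemans, and Vondrák [7, Theorem 6.1] constructs a nonadaptive policy that earns at least a quarter of the adaptive optimum. The construction is fast, and it needs only three numbers for each item: the value $v_i$, the mean truncated size $\mathbf E[\min\{s_i,1\}]$, and $\Pr[s_i>1]$. We call these numbers the *summary* of the item.

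The theorem leaves two questions. First, how well can one do from summaries? Example 7 of [7] rules out factors below three, so the answer lies between three and four. Second, how well can one do with the full distributions? The algorithm of [7] can lose a factor of four even against the best *nonadaptive* policy, since the optimum in their Example 5 is nonadaptive. One would like to remove this loss altogether. We answer both questions.

**1.1. Outline of results.** After the definitions in §2, we derive in §3 an upper bound on adaptive policies that depends only on summaries. In §4 we analyze two kinds of nonadaptive policy: a weighted random ordering and an ordering by indices.

Section 5 combines these ingredients. For arbitrary independent sizes, a randomized nonadaptive policy chosen from the summaries achieves a factor of three against the adaptive optimum. A factor of $3+\varepsilon$ is achieved with nearly linearly many real arithmetic operations (Theorem 5.1). No policy chosen from summaries has a better guarantee, even if it is adaptive (Theorem 5.2). Our guarantee also matches that of the adaptive algorithm in [7, Theorem 8.1], which needs complete distributions and a polynomial running time of high degree.

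Sections 6 and 7 assume explicitly given distributions of finite support. For every fixed $\varepsilon>0$, we find in polynomial time an ordering whose expected value is within a factor of $1+\varepsilon$ of the best ordering (Theorem 7.1). Up to this factor, its loss against the adaptive optimum is, on each instance, the smallest that any nonadaptive policy can have.

The *adaptivity gap* is the worst-case ratio between the adaptive and nonadaptive optima. Theorem 5.1 implies that it is at most three, but we do not determine it. Our matching lower bound concerns the information available to the algorithm.

**1.2. Literature review.** Barak and Talgam-Cohen [1] recently raised the lower bound on the adaptivity gap from $5/4$ to $1+1/e$. They list four as the known general upper bound, prove a bound of two for a class of noisy Bernoulli items, and obtain a factor of $3+\varepsilon$ with $\tilde O(1/\varepsilon)$ observations of the remaining capacity. For fully adaptive policies with known distributions, Bhalgat, Goel, and Khanna [3] obtained a factor of $8/3+\varepsilon$, and Bhalgat [2] obtained $2+\varepsilon$.

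Approximation schemes for the adaptive problem and several variants are known when the capacity may be enlarged by a factor of $1+\varepsilon$ (Bhalgat et al. [3], Li and Yuan [12]). De [5] and De, Khanna, and White [6] keep the capacity exact in the chance-constrained variant, where one selects a set, and relax the overflow probability. Our scheme optimizes the expected value of an ordering and relaxes no constraint.

Several of our tools are borrowed. Product expressions in the truncated means, and the device of placing one selected item first, come from [7]. Bounding the adaptive optimum by an affine function of the capacity follows [7, Lemma 5.1] and Blado, Hu, and Toriello [4]. Splitting a reward into a threshold and a surplus is familiar from prophet inequalities (Samuel-Cahn [13]). The approximation scheme uses the Poisson coupling of Le Cam [10], which Li and Yuan [12] applied to stochastic knapsack. It also uses a form of linear grouping (Fernandez de la Vega and Lueker [8]), enumeration followed by linear programming (Frieze and Clarke [9]), and compression of distribution functions (compare Li and Shi [11]).

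## 2. Preliminaries.

**2.1. Definition of the problem.** Item $i\in[n]$ has a value $v_i\ge0$ and a random size $s_i\ge0$. The sizes are independent and the capacity is one. An inserted item earns its value if the total size, including its own, is at most one. Otherwise the process ends.

We write $ADAPT$ and $NONADAPT$ for the optimal expected values of adaptive policies and of orderings. A *randomized nonadaptive policy* is a random ordering drawn independently of the sizes, so its expected value is at most $NONADAPT$. We often list only some of the items, since appending the others cannot reduce the value. For a set $A$, let $v(A)=\sum_{i\in A}v_i$ and $size(A)=\sum_{i\in A}s_i$. We write $x^+=\max\{x,0\}$ and $J-i=J\setminus\{i\}$.

**2.2. Item summaries.**

**Definition 2.1.** The *summary* of item $i$ is $(v_i,\mu_i,\delta_i)$, where $\mu_i=\mathbf E[\min\{s_i,1\}]$ and $\delta_i=\Pr[s_i>1]$. Its *effective value* is $w_i=(1-\delta_i)v_i$.

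Item $i$ earns $w_i$ in expectation when inserted first, and at most $w_i$ under any policy. Hence
$$w_{\max}:=\max_iw_i\le NONADAPT\le ADAPT\le nw_{\max}.$$

In §§3–5 we assume $w_i>0$ and $\mu_i>0$ for all $i$. Deleting an item with $w_i=0$ does not change $ADAPT$. An item with $\mu_i=0$ can be inserted first, which adds the same amount to our policy and to the optimum.

Let $m_i=\mathbf E[s_i\mid s_i\le1]$. The summary determines $m_i$, because
$$\mu_i=\delta_i+(1-\delta_i)m_i,\qquad 1-\mu_i=(1-\delta_i)(1-m_i).$$
In particular $\mu_i\ge m_i$ and $\mu_i\ge\delta_i$. We omit subscripts when only one item is under discussion.

## 3. Bounding adaptive policies by a potential.

We put a price $\beta$ on each unit of capacity and assign a potential to the set of unused items. An adaptive policy may insert an item at any remaining capacity, but two inequalities per item cover all the possibilities.

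**Lemma 3.1.** *Let $\beta\ge0$ and $P:2^{[n]}\to\mathbb R_{\ge0}$. Suppose that whenever $i\in J\subseteq[n]$,*
$$P(J)-P(J-i)\ \ge\ \max\big\{w_i-\beta m_i-\delta_iP(J-i),\ \ w_i(1-m_i)-\mu_iP(J-i)\big\}.\tag{1}$$
*Then $ADAPT\le P([n])+\beta$.*

**Proof.** We show by induction on $|J|$ that the optimum with items $J$ and capacity $c\in[0,1]$ is at most $P(J)+\beta c$. This is clear for $J=\varnothing$.

Suppose that a policy starts with item $i$. Put $P'=P(J-i)$, $f=\Pr[s\le c]$, and $x=\mathbf E[\min\{s,c\}]$. By induction the policy earns at most
$$f(v+P')+\beta\,\mathbf E[(c-s)^+]=\beta c+f(v+P')-\beta x.$$
It suffices to show $f(v+P')-\beta x\le P(J)$.

If $f\le1-\mu$, the left side is at most $(1-\mu)(v+P')=w(1-m)+(1-\mu)P'$, and (1) applies.

Otherwise $1-\mu<f\le1-\delta$. We have $x\ge\mathbf E[s\mid s\le c]$ and
$$1-\mu=\mathbf E[(1-s)^+]\ge f\,(1-\mathbf E[s\mid s\le c]).$$
Thus $x\ge1-(1-\mu)/f$, and the left side is at most
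$$f(v+P')-\beta+\beta(1-\mu)/f.$$
This expression is convex in $f$. At $f=1-\delta$ it equals $w-\beta m+(1-\delta)P'$. If $\mu<1$, then at $f=1-\mu$ it equals $w(1-m)+(1-\mu)P'$. If $\mu=1$, it is nondecreasing in $f$. In each case (1) completes the proof. □

## 4. Two nonadaptive policies.

**4.1. A weighted random ordering.** Given a set $U$ and weights $r_j>0$, draw the items of $U$ without replacement, each time with probability proportional to weight. We first consider fixed sizes.

**Lemma 4.1.** *Let $k\in U$, $y>0$, and $x_j\ge0$ for $j\in U-k$. Then*
$$\Pr\Big[\sum_{j\text{ drawn before }k}x_j<y\Big]\ \ge\ \frac{r_ky}{r_ky+\sum_{j\in U-k}r_jx_j}.$$

**Proof.** We use induction on $|U|$. Let $Z$ be the denominator on the right and let $R=\sum_{j\in U}r_j$. If $k$ is drawn first, the event occurs. If $j\ne k$ is drawn first, its conditional probability is at least $r_k(y-x_j)/Z$. This follows from the induction hypothesis when $x_j<y$, and it is trivial otherwise. The total probability is therefore at least
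$$\frac{r_k}{RZ}\Big(Z+\sum_{j\in U-k}r_j(y-x_j)\Big)=\frac{r_ky}{Z}.\qquad\square$$

Now let $U$ consist of items with $m_k<1$, and use the weights $r_k=1/(1-m_k)$. For $h\notin U$, the policy $\mathcal R(h,U)$ inserts the *head* $h$ and then the items of $U$ in weighted random order. We allow $h=0$, meaning that there is no head, and set $s_0=w_0=\mu_0=0$.

**Lemma 4.2.** *The expected value of $\mathcal R(h,U)$ is at least*
$$\Gamma(h,U):=w_h+\frac{\sum_{k\in U}r_kw_k(1-\mu_h-m_k)}{1+\sum_{k\in U}r_k\mu_k}.$$

**Proof.** The head earns $w_h$. Fix $k\in U$, condition on $s_k\le1$, and put $x_j=\min\{s_j,1\}$ and $y=1-x_h-s_k\le1$.

Suppose that the $x_j$ of the items drawn before $k$ sum to less than $y$. Then no size involved has been truncated, and $k$ is inserted successfully. By Lemma 4.1, given all the sizes, this has probability at least
$$\frac{r_ky^+}{r_k+\sum_{j\in U-k}r_jx_j}.$$
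The numerator and denominator are independent. By Jensen's inequality, the expectation of this ratio is at least
$$\frac{r_k(1-\mu_h-m_k)^+}{r_k(1-\mu_k)+\sum_{j\in U}r_j\mu_j}.$$
Here $r_k(1-\mu_k)=1-\delta_k\le1$. Multiply by $v_k\Pr[s_k\le1]=w_k$ and sum over $k$. □

We will use the fact that $\Gamma(h,U)\le1$ is equivalent to
$$\sum_{k\in U}r_k\big[w_k(1-\mu_h-m_k)-(1-w_h)\mu_k\big]\le1-w_h.\tag{2}$$

**4.2. An ordering by indices.** The second policy is designed for a target value of one and has a parameter $b\in[0,1]$. Put
$$\beta=1+b,\qquad\lambda=b/\beta,\qquad\text{so that}\qquad1-\lambda=1/\beta=1-b+\lambda b.\tag{3}$$
Each item receives an index $q$ according to its type.

| Type | Condition | Index $q$ |
|---|---|---|
| 1 | $w\le b$ | $w/\mu-b$ |
| 2 | $w>b$ and $m\le\lambda$ | $(1-m)\,w/\mu$ |
| 3 | $w>b$ and $m>\lambda$ | $(1-m)\min\{w/\mu,\ b/m\}$ |

For $J\subseteq[n]$, define
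$$L(J)=\max\sum_k\mu_{i_k}q_{i_k}\prod_{j<k}(1-\mu_{i_j}),$$
where the maximum is over sequences of distinct items of $J$, including the empty one. The function $L$ is nonnegative and monotone. Placing $i$ first or omitting it gives
$$L(J)-L(J-i)\ge\mu_i\big(q_i-L(J-i)\big)^+.\tag{4}$$

Interchanging adjacent items shows that $L([n])$ is attained by listing the items of positive index in nonincreasing order of index. We call this list the *index ordering*.

**Lemma 4.3.** *If $L([n])>1$, then some suffix of the index ordering has expected value greater than one. The suffix can be found from the summaries in a single pass.*

**Proof.** Number the items along the index ordering. Let $L_k=\mu_kq_k+(1-\mu_k)L_{k+1}$, with value zero for the empty suffix. The indices are positive and nonincreasing, so $0\le L_{k+1}\le L_k\le q_k$. Let $k^*$ be the largest $k$ with $L_k>1$.

Let $g_k(y)$ be the expected value of the suffix starting at $k$ when the capacity is $y$. We prove by backward induction that, for $k>k^*$,
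$$g_k(y)\ge(L_k+b)y-b\qquad(0\le y\le1),\tag{5}$$
and that $g_{k^*}(1)\ge L_{k^*}$. The empty suffix satisfies (5). Let $k\ge k^*$, assume (5) for $k+1$, and put $a=L_{k+1}+b$. Then
$$g_k(y)\ge\mathbf E\big[(v+a(y-s)-b)\,\mathbf 1_{\{s\le y\}}\big].$$

Suppose that item $k$ has type 1. Then
$$(v-b)\Pr[s\le y]\ge(w-b)\Pr[s\le y\mid s\le1]\ge w-b,$$
and $\mathbf E[(y-s)^+]\ge y-\mu$. Hence
$$g_k(y)\ge w-b+a(y-\mu)=L_k-a(1-y).$$
Since $a\le L_k+b$, this gives (5), and in particular $g_k(1)\ge L_k$.

Suppose that item $k$ has type 2 or 3. Its index is positive, so $m<1$. Put $W=w+(1-\delta)L_{k+1}$, and note that $L_k\le(1-m)W$. For $z\in[0,1]$ we have
$$w+(1-\delta)(az-b)\ge Wz,$$
since this holds at $z=0$ and is an equality at $z=1$. Therefore
$$g_k(y)\ge W\,\mathbf E[(y-s)^+\mid s\le1]\ge W(y-m)^+\ge L_k\,\frac{y-m}{1-m}.$$
This gives $g_k(1)\ge L_k$. It also gives (5) provided that $L_km/(1-m)\le b$. For type 3 this condition follows from $L_k\le q_k$. For type 2 and $k>k^*$ it follows from $L_k\le1$ and $m\le\lambda$. □

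## 5. A 3-approximation from item summaries.

We show that if none of the guarantees in §4 exceeds one, then $ADAPT\le3$. Assume for now that $w_i\le1$ for all $i$. For $b\in[0,1]$, with $\beta$ and $\lambda$ as in (3), define
$$\sigma_i=w_i(1-\lambda-m_i)-(1-b)\mu_i,\qquad\alpha_i=\frac{\sigma_i^+}{1-m_i},\qquad\gamma_i=w_i-\max\{b,\beta\mu_i\}.$$
If $m_i=1$, then $\sigma_i\le0$ and we set $\alpha_i=0$. All three quantities are continuous in $b$.

Our potential will consist of an affine function of $L$ together with an allowance $\alpha_i$ for each item. The random ordering will bound the sum of the allowances. The difficulty is that the head is missing from the random part, so its own allowance has to be paid from its margin $\gamma_h$. We choose $b$ to make this possible.

Let $b$ be the largest number in $[0,1]$ at which some item $h$ satisfies $\gamma_h\ge\alpha_h$. If there is no such number, let $b=0$. At this value of $b$,
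$$\gamma_i\le\alpha_i\quad\text{for all }i\in[n].\tag{6}$$
For $b<1$ this follows by continuity from the right. For $b=1$ it follows from $\gamma_i\le w_i-1\le0$.

If $b>0$, we take the item $h$ as the head, and then $\gamma_h=\alpha_h$. If $b=0$, we set $h=0$. In both cases let $U=\{i:\sigma_i>0\}$.

**Lemma 5.1.** *If $\Gamma(0,U)\le1$ and $\Gamma(h,U-h)\le1$, then $\sum_i\alpha_i\le1-b$.*

**Proof.** For $b=0$ this is (2) for the pair $(0,U)$. For $b>0$, let $\pi=b/\max\{b,\beta\mu_h\}\in(0,1]$. Then
$$\pi\mu_h\le\lambda,\qquad\pi w_h=b+\pi\gamma_h=b+\pi\alpha_h\ge b.$$
Add $\pi$ times (2) for $(h,U-h)$ to $1-\pi$ times (2) for $(0,U)$. The right side is $1-\pi w_h=1-b-\pi\alpha_h$. On the left, each $k\in U-h$ contributes
$$r_k\big[w_k(1-\pi\mu_h-m_k)-(1-\pi w_h)\mu_k\big]\ge r_k\sigma_k=\alpha_k.$$
If $h\in U$, it contributes
$$(1-\pi)r_h\big[w_h(1-m_h)-\mu_h\big]=(1-\pi)r_h\big[\sigma_h+\lambda(w_h-\beta\mu_h)\big]\ge(1-\pi)\alpha_h,$$
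because $\gamma_h\ge0$. If $h\notin U$, then $\alpha_h=0$. In both cases $\sum_i\alpha_i-\pi\alpha_h\le1-b-\pi\alpha_h$. □

**Lemma 5.2.** *If $L([n])\le1$, then (1) holds for $\beta=1+b$ and*
$$P(J)=1-\lambda+\lambda L(J)+\sum_{i\in J}\alpha_i.$$

**Proof.** Fix $i\in J$, and put
$$L'=L(J-i),\qquad\Delta=L(J)-L',\qquad Q=1-\lambda+\lambda L'.$$
Then $Q\le1$, $Q\le P(J-i)$, and $P(J)-P(J-i)=\alpha+\lambda\Delta$. It suffices to show that both
$$X_1=w-\beta m-\delta Q\qquad\text{and}\qquad X_2=w(1-m)-\mu Q$$
are at most $\alpha+\lambda\Delta$. By (4), $\Delta\ge\mu(q-L')^+$. Expanding and using (3) gives
$$X_2=\sigma+\lambda(w-b\mu-\mu L'),\qquad X_1-X_2=m\big(w+(1-\delta)Q-\beta\big).\tag{7}$$

*Type 1.* Here $w+(1-\delta)Q\le b+1=\beta$. Hence
$$X_1\le X_2=\sigma+\lambda\mu(q-L')\le\alpha+\lambda\Delta.$$

*Type 2.* Here $\beta m\le b$. Together with $m\le\mu$, this gives $b\mu\ge m\max\{b,\beta\mu\}$, that is, $wm-b\mu\le m\gamma$. Since $\mu q=w(1-m)$, equation (7) yields
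$$X_2=\sigma+\lambda\mu(q-L')+\lambda(wm-b\mu)\le\sigma+\lambda\Delta+\lambda m\gamma.$$
To bound $X_1$, note that
$$(1-m)\big(w+(1-\delta)L'\big)=\mu q+(1-\mu)L'\le L(J)\le1,$$
so $w+(1-\delta)L'\le1/(1-\lambda)=\beta$. Also $\beta\mu=\beta\delta+(1-\delta)\beta m\le b+\delta$, so $w-b-\delta\le\gamma$. Consequently
$$w+(1-\delta)Q-\beta=(1-\lambda)(w-b-\delta)+\lambda\big(w+(1-\delta)L'-\beta\big)\le(1-\lambda)\gamma.$$
By (7), $X_1\le\sigma+\lambda\Delta+m\gamma$. Now (6) and $\sigma\le(1-m)\alpha$ give
$$\max\{X_1,X_2\}\le\sigma+m\alpha+\lambda\Delta\le\alpha+\lambda\Delta.$$

*Type 3.* Here $\beta\mu\ge\beta m>b$, so $\gamma=w-\beta\mu$. Put $\rho=\min\{w/\mu,\beta\}$ and $u=\rho(1-m)$. Then $w=\rho\mu+\gamma^+$. Since $\rho\le\beta$ and $\mu-m=\delta(1-m)$,
$$X_1\le\gamma^++\delta(u-Q),\qquad X_2\le\gamma^++\mu(u-Q).\tag{8}$$
We have $u\le\beta(1-m)\le1$, and hence $u\le1-\lambda+\lambda u$. Moreover,
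$$1-\lambda+\lambda\,\frac{b(1-m)}{m}-\beta(1-m)=\frac{(\beta m-b)^2}{\beta m}\ge0,$$
so $u\le1-\lambda+\lambda b(1-m)/m$. Because $q\ge\min\{u,\ b(1-m)/m\}$, these two bounds give $u\le1-\lambda+\lambda q$. Equivalently, $u-Q\le\lambda(q-L')$. By (6) and $\delta\le\mu$, both right sides in (8) are at most
$$\alpha+\lambda\mu(q-L')^+\le\alpha+\lambda\Delta.\qquad\square$$

The two lemmas give the following test for a target value $T\ge w_{\max}$.

*The summary test.*

- Divide all values by $T$. Compute $b$, $h$, and $U$ as above.
- If $\Gamma(0,U)>1$, return $\mathcal R(0,U)$.
- If $\Gamma(h,U-h)>1$, return $\mathcal R(h,U-h)$.
- If $L([n])>1$, return the suffix from Lemma 4.3.
- Otherwise reject $T$.

**Theorem 5.1.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. From the item summaries alone, one can compute a randomized nonadaptive policy whose expected value is at least $ADAPT/(3+\varepsilon)$ for every choice of independent sizes with those summaries. The computation uses $O(n\log n\log(n/\varepsilon))$ real arithmetic operations, comparisons, and square roots. If running time is disregarded, the same guarantee holds with $\varepsilon=0$.*

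**Proof.** If the test returns a policy, its expected value exceeds $T$ in the original units, by Lemmas 4.2 and 4.3. If the test rejects $T$, then Lemmas 3.1, 5.1, and 5.2 give
$$\frac{ADAPT}{T}\le\beta+\big(1-\lambda+\lambda L([n])\big)+\sum_i\alpha_i\le(1+b)+1+(1-b)=3.$$

We maintain a policy of expected value at least $T^-$ and a number $T^+$ with $ADAPT\le3T^+$. Initially $T^-=w_{\max}$, attained by a single item, and $T^+=nw_{\max}$. Testing the midpoint halves the interval. After $O(\log(n/\varepsilon))$ tests we have $T^+-T^-\le\varepsilon w_{\max}/3$, and so $ADAPT\le(3+\varepsilon)T^-$.

After multiplication by $1+b$, the condition $\gamma_i\ge\alpha_i$ is a conjunction of at most four inequalities of degree at most two in $b$. Thus $b$ and $h$ can be found with $O(n)$ operations. The rest of a test is dominated by sorting the indices.

Finally, for fixed summaries, all possible outputs lie in a finite family: lists of distinct items and the policies $\mathcal R(h,U)$. Some member is returned for arbitrarily small $\varepsilon$. Its expected value is at least $ADAPT/3$. □

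The matching lower bound is essentially Example 7 of [7]. We give a version that also covers randomized and adaptive policies.

**Theorem 5.2.** *No rule that selects a policy from the summaries alone guarantees a factor below three. This holds even if the policy is randomized and adaptive and is compared only with $NONADAPT$.*

**Proof.** Fix $p\in(1/2,1)$ and integers $k<n$, and let all values be one. A uniformly random set of $k$ items is *special*. Each special item has size one with probability $p$ and size zero otherwise. Every other item has size $p$. All summaries equal $(1,p,0)$, so the policy does not depend on the special set.

Fix the internal randomness of the policy. Consider its first item and the item that it would insert next after observing size $p$. With probability at least $1-2k/n$ neither is special, and the policy earns at most one. It never earns more than $k+1$. Hence for some special set its expected value is at most $1+2k^2/n$.

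An ordering that begins with the special items earns all of those preceding the second one of size one. Its expected value from these items tends to $2/p-1$ as $k\to\infty$. Let $n\to\infty$, then $k\to\infty$, and then $p\to1/2$. □

## 6. Replacing a block of items.

From now on each size has finite support, and all values, support points, and probabilities are rational numbers listed in the input. Let $\Omega$ consist of zero and all support points.

Rounding sizes to a fixed grid is unsafe, because an arbitrarily small error can decide whether a valuable item fits. Instead we replace a set of items by another whose total size is, up to a small probability, stochastically no larger.

**Definition 6.1.** We write $X\preceq_\eta Y$ if $\Pr[X>z]\le\Pr[Y>z]+\eta$ for all real $z$.

This relation depends only on the two distributions. Errors add along a chain of comparisons. They also add when two sums, each of independent terms, are compared term by term.

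Let $1/\varepsilon$ be an integer larger than 12, and set
$$\theta=\varepsilon^4,\qquad M=\frac{16}{\varepsilon^2\theta},\qquad d=\frac M\theta.$$
For a set $A$ of items, write $\Lambda_A(z)=\sum_{i\in A}\Pr[s_i>z]$.

**Definition 6.2.** A *template* consists of a set $G$ of at most $M^2/\theta$ items, points $t=z_0\le z_1\le\dots\le z_d$ of $\Omega$, and a number $\hat\nu\in\{0,t,\dots,nt\}$. A set $A\supseteq G$ *conforms* to the template if

- $\Pr[s_i>t]\le\theta/M$ for every $i\in A\setminus G$;
- $\sum_{i\in A}\mathbf E[\min\{s_i,t\}]\le\hat\nu$;
- $\Lambda_{A\setminus G}(z_j)\le(d-j)\theta$ for $j=0,\dots,d$.

For fixed $\varepsilon$ there are polynomially many templates.

**Lemma 6.1.** *For every set $B$ of items there is a template such that*

(i) *some subset of $B$ of value at least $(1-2\varepsilon)v(B)$ conforms to it;*

(ii) *every conforming set $A$ satisfies $size(A)\preceq_{5\theta}size(B)$.*

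**Proof.** Let $t$ be the least point of $\Omega$ with $\Lambda_B(t)\le M$. Put $\nu_i=\mathbf E[\min\{s_i,t\}]$ and $\nu=\sum_{i\in B}\nu_i$. If $t>0$, minimality gives $\sum_{i\in B}\Pr[s_i\ge t]>M$. Thus $\nu\ge Mt$ in all cases.

We first choose a set $D$ to discard. If $t=0$, let $D=\varnothing$ and $\hat\nu=0$. Otherwise take the items of $B$ with $\nu_i>0$ in nondecreasing order of $v_i/\nu_i$, and add them to $D$ until $\sum_{i\in D}\nu_i\ge\varepsilon\nu$. This sum is at most $\varepsilon\nu+t\le2\varepsilon\nu$, so $v(D)\le2\varepsilon v(B)$. Let $\hat\nu$ be $(1-\varepsilon)\nu$ rounded up to a multiple of $t$. Then $\hat\nu\le(1-\varepsilon/2)\nu\le nt$.

Let $R=\{i\in B:\Pr[s_i>t]\le\theta/M\}$ and $G=B\setminus(R\cup D)$. Since $\Lambda_B(t)\le M$, we have $|G|\le M^2/\theta$. Let $z_j$ be the least point $z\ge t$ of $\Omega$ with $\Lambda_R(z)\le(d-j)\theta$. Then $z_0=t$ and $B\setminus D$ conforms, which proves (i).

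For (ii), let $A$ conform and put $C=A\setminus G$. We split the size of a set $F$ into
$$X(F)=\sum_{i\in F}\min\{s_i,t\}\qquad\text{and}\qquad Y(F)=\sum_{i\in F}(s_i-t)^+,$$
and compare the two parts separately.

*The parts above $t$.* If $z_j\le z<z_{j+1}$, then $\Lambda_C(z)\le(d-j)\theta$ and $\Lambda_R(z)>(d-j-1)\theta$. If $z\ge z_d$, then $\Lambda_C(z)=0$. Hence
$$\Lambda_C(z)\le\Lambda_R(z)+\theta\qquad(z\ge t).\tag{9}$$
Let $\Pi$ be a Poisson process of rate one on $(0,\infty)$. For $F\in\{C,R\}$, define
$$\varphi_F(u)=\min\{x\ge0:\Lambda_F(t+x)\le u\},\qquad Z_F=\sum_{u\in\Pi}\varphi_F(u).$$
For $x\ge0$, we have $\varphi_F(u)>x$ exactly when $u<\Lambda_F(t+x)$. So $Z_F$ has the following compound Poisson distribution. Independently for each $i\in F$, draw a Poisson number, with mean $\Pr[s_i>t]$, of independent copies of $s_i-t$ conditioned to be positive, and add all the copies.

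The variable $Y(F)$ has the same description with Bernoulli counts. Bernoulli and Poisson variables of mean $p$ can be coupled to differ with probability $p(1-e^{-p})\le p^2$. Thus $Y(F)$ and $Z_F$ can be coupled to differ with probability at most $(\theta/M)\Lambda_F(t)\le\theta$.

By (9), $\varphi_C(u+\theta)\le\varphi_R(u)$. With probability at least $1-\theta$, the process $\Pi$ has no point in $(0,\theta]$, and then
$$Z_C\le\sum_{u\in\Pi,\ u>\theta}\varphi_R(u-\theta).$$
The right side is distributed as $Z_R$. It follows that $Y(C)\preceq_{3\theta}Y(R)$. The set $G$ is disjoint from both $C$ and $R$, and $G\cup R\subseteq B$. Therefore
$$Y(A)\preceq_{3\theta}Y(B).\tag{10}$$

*The parts below $t$.* The mean of $X(A)$ is at most $(1-\varepsilon/2)\nu$, and the mean of $X(B)$ is $\nu$. Both variances are at most $t\nu\le\nu^2/M$. Put $c=(1-\varepsilon/4)\nu$. Chebyshev's inequality gives
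$$\Pr[X(A)>c]\le\theta,\qquad\Pr[X(B)<c]\le\theta.$$
These bounds are trivial if $t=0$. Combining them with (10), we obtain for every $z$
$$\Pr[size(A)>z]\le\Pr[c+Y(A)>z]+\theta\le\Pr[c+Y(B)>z]+4\theta\le\Pr[size(B)>z]+5\theta.\qquad\square$$

## 7. An approximation scheme for nonadaptive policies.

We cut an optimal ordering into blocks on which the success probability is nearly constant, and we guess a template for each block. Let $K=(1-\varepsilon)/\varepsilon^2$ and $a_j=1-j\varepsilon^2$ for $j=1,\dots,K$, so that $a_K=\varepsilon$. We need one subroutine to fill the templates and another to compare the resulting lists.

**Lemma 7.1.** *Fix $\varepsilon$. Given $K$ templates and an item $\ell$, consider pairwise disjoint sets $A_1,\dots,A_K\subseteq[n]-\ell$ such that $A_j$ conforms to the $j$th template. In polynomial time one can decide whether such sets exist and, if so, find sets for which $\sum_ja_jv(A_j)$ is at least $1-\varepsilon$ times its maximum.*

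**Proof.** A solution exists exactly when the prescribed sets $G$ themselves form one. Assign these items. What remains is to assign each other item to at most one block for which it is eligible. The pair $(i,j)$ has profit $a_jv_i$, and there are $\kappa=K(d+2)$ linear packing constraints with nonnegative coefficients.

Enumerate all feasible assignments of at most $\kappa/\varepsilon$ pairs. Extend each assignment of exactly $\kappa/\varepsilon$ pairs as follows. Forbid every further pair whose profit exceeds the least profit already chosen. Compute an optimal basic solution of the residual linear relaxation, and keep only its integrally assigned items. Return the best assignment found.

In a basic solution, the number of positive variables is at most $\kappa$ plus the number of tight constraints $\sum_jx_{ij}\le1$. An item with a fractional variable has either two positive variables or a slack constraint. Hence there are at most $\kappa$ such items.

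If an optimal assignment has at most $\kappa/\varepsilon$ pairs, it is enumerated. Otherwise consider the guess consisting of its $\kappa/\varepsilon$ most profitable pairs. The guess and the relaxation together have at least the optimal profit. Each dropped item costs at most an $\varepsilon/\kappa$ fraction of that optimal profit. □

**Lemma 7.2.** *Given a list of distinct items with expected value $V$, one can compute in polynomial time a number in $[V-\varepsilon\,NONADAPT,\ V]$.*

**Proof.** Number the items along the list and let $\xi=\varepsilon/n^2$. Starting from $\hat S_0=0$, form the distribution of the independent sum $\hat S_{k-1}+s_k$. Define $\hat S_k$ by placing mass $\xi$ at each of its quantiles of levels $\xi,2\xi,\dots,1$.

This step replaces a distribution function $F$ by $\xi\lfloor F/\xi\rfloor$. By induction, the distribution function of $\hat S_k$ is at most that of $s_1+\dots+s_k$, and the difference is at most $k\xi$. Conditioning on $s_k$ shows that $v_k\Pr[\hat S_{k-1}+s_k\le1]$ underestimates the contribution of item $k$ by at most $n\xi w_k$. The total error is at most $n^2\xi w_{\max}\le\varepsilon\,NONADAPT$.

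Every $\hat S_k$ has at most $1/\xi$ atoms, each a sum of at most $n$ support points. All numbers therefore have polynomial length. □

*The block algorithm.*

- Add a dummy item of value zero and size two.
- For every item $\ell$ and every $K$-tuple of templates, apply Lemma 7.1. If it finds sets, form the list $A_1,\dots,A_K,\ell$, ordering each block arbitrarily.
- Return the list with the largest estimate from Lemma 7.2, omitting the dummy item.

**Theorem 7.1.** *Suppose that the sizes are independent, have finite support, and are given explicitly. Let $1/\varepsilon$ be an integer larger than 12. The block algorithm is deterministic and returns a nonadaptive policy of expected value at least $(1-12\varepsilon)\,NONADAPT$ in a knapsack of capacity one. Its running time is $|I|^{O(\varepsilon^{-18})}$, where $|I|$ is the input length.*

**Proof.** Write $N=NONADAPT$. Number the items along an optimal ordering, with the dummy item last, and put $p_k=\Pr[s_1+\dots+s_k\le1]$. Then $N=\sum_kv_kp_k$.

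Let $\ell$ be the first index with $p_\ell\le\varepsilon$. For $k>\ell$, independence gives $p_k\le p_\ell\Pr[s_{\ell+1}+\dots+s_k\le1]$. The items after $\ell$ form a nonadaptive policy by themselves, so they contribute at most $\varepsilon N$. Hence
$$\sum_{k\le\ell}v_kp_k\ge(1-\varepsilon)N.\tag{11}$$

Partition the items before $\ell$ into the consecutive, possibly empty, blocks
$$B_j=\{k<\ell:\ a_j<p_k\le a_j+\varepsilon^2\},\qquad j=1,\dots,K.$$
Then $\Pr[size(B_1\cup\dots\cup B_j)\le1]\ge a_j$. Since $a_j\ge\varepsilon$, we also have $a_j\ge(1-\varepsilon)p_k$ for $k\in B_j$.

Consider the iteration that uses this $\ell$ and the templates given by Lemma 6.1 for $B_1,\dots,B_K$. By Lemma 6.1(i) and Lemma 7.1, it finds sets with
$$\sum_ja_jv(A_j)\ge(1-\varepsilon)(1-2\varepsilon)\sum_ja_jv(B_j)\ge(1-4\varepsilon)\sum_{k<\ell}v_kp_k.$$
The sets $A_j$ are disjoint, as are the sets $B_j$, and $5K\theta\le5\varepsilon^2$. Lemma 6.1(ii) therefore gives, for every $j$,
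$$size(A_1\cup\dots\cup A_j)\preceq_{5\varepsilon^2}size(B_1\cup\dots\cup B_j).\tag{12}$$
Each item of $A_j$ thus succeeds with probability at least $a_j-5\varepsilon^2\ge(1-5\varepsilon)a_j$.

Item $\ell$ belongs to none of these sets. Conditioning on $s_\ell$ and applying (12) with $j=K$, we see that it succeeds with probability at least $p_\ell-5\varepsilon^2\Pr[s_\ell\le1]$. Its contribution falls by at most $5\varepsilon^2w_\ell\le\varepsilon N$. By (11), this list has expected value at least
$$(1-9\varepsilon)\sum_{k\le\ell}v_kp_k-\varepsilon N\ge(1-11\varepsilon)N.$$
Selecting a list by its estimate loses at most another $\varepsilon N$.

There are $|I|^{O(K(M^2/\theta+d))}=|I|^{O(\varepsilon^{-18})}$ iterations, and each takes time $|I|^{O(Kd/\varepsilon)}=|I|^{O(\varepsilon^{-13})}$. □

## 8. Conclusion.

For independent sizes, the best factor attainable from item summaries is three, and a randomized nonadaptive policy attains it. With explicit distributions of finite support, the best nonadaptive policy can be approximated arbitrarily well at the original capacity. We do not know whether a deterministic ordering chosen from summaries can attain the factor of three, or whether the exponent in Theorem 7.1 can be made independent of $\varepsilon$. The exact adaptivity gap is also not settled here. By Theorem 7.1, however, any upper bound on it, even a nonconstructive one, gives a polynomial-time nonadaptive algorithm for explicit distributions with that ratio plus $\varepsilon$.
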